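\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Private Inference in Quantized Models\\ with Replicated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private inference with a quantized model, a server holds $n$ weights from a finite set $A\subset\R$ and retrieves their inner product with a user's real data from a few linear projections of that data. With one user and boundedly many projections, the server must disclose nearly all of its weights. We ask what happens when the data is held by $N$ users, at most $T$ of whom collude, and each returns one projection. We show that perfect privacy of the weights is then possible for every $N>T$, and we study the length of the queries. For two users the optimal length is $(1+o(1))\,r\,n\log n$ bits, where $r$ is the dimension of the rational span of $A-A$. For $T<N\le 2T$ and one bit of leakage it is $(1+o(1))\frac{rN}{2(N-T)}\,n\log n$. The lower bound holds for all decoders if $N=T+1$, and for decoders whose coefficients have entropy $n^{o(1)}$ otherwise. For $N>2T$, perfect privacy costs only $\Theta(n)$ bits. Neither the logarithmic factor nor the threshold appears in the corresponding problem over a finite field.
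\end{abstract}

\section{Introduction}

A trained model and the data on which it is evaluated often belong to different parties, and neither party wants to hand over what it owns. \textit{Private inference} (PI) protocols let them compute a prediction while limiting what each learns. Most such protocols are cryptographic~\cite{cryptonets,secureml}, and their guarantees rest on computational assumptions.

Deng, Ramkumar, Bitar, and Raviv~\cite{DRBR} studied an information-theoretic formulation. A server holds weights $\bw\in A^n$, where $A\subset\R$ is finite, and a user holds data $\bx\in\R^n$. The server sends a query, the user returns $\ell$ linear projections of $\bx$, and the server recovers the \textit{signal} $\bw\bx^\intercal$. They proved that for uniform weights the query reveals at least $(n-\ell)\log|A|$ bits about $\bw$, and they attained this bound for $A=\{\pm1\}$. Thus a user who reveals few projections learns almost the entire model. The bound can be relaxed by settling for an approximate signal~\cite{DR}. Here we keep the signal exact.

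The formulation in~\cite{DRBR} is modeled on private information retrieval and private computation~\cite{CGKS,SJ}. Its authors point out two differences: the arithmetic is real, and the data sits with a single party. We keep the first difference and remove the second. The data is now known to several users, as when a record is stored by several institutions, and only some of them collude. Over a finite field this makes the problem easy. The server writes $\bw$ as a sum of uniformly random vectors and sends one to each user, which gives perfect privacy with $O(n)$ bits~\cite{CGKS}. Over $\R$ there is no uniform mask. The usual substitutes are wide Gaussian masks~\cite{SMA} and large random integers~\cite{DT}, both of which leak a positive amount of information. Moreover, an arbitrary integer cannot be shared perfectly with countably many possible shares~\cite{CK}.

Two features of the PI problem nevertheless make perfect privacy possible. The weights range over a finite set, and the server may combine the answers with coefficients that it keeps to itself. Private coefficients appear in the random key protocol of~\cite{DRBR} and in the decoy scheme of~\cite{VBR}. We show that with replicated data they remove the leakage entirely. What remains is a cost in query length, which depends on the additive structure of $A$ and on whether the colluding users are a minority.

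Section~\ref{sec:pre} defines the problem and summarizes the results. Sections~\ref{sec:perfect}, \ref{sec:majority}, and~\ref{sec:public} give three protocols. Section~\ref{sec:bounds} proves the lower bounds and compares them with the protocols, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem statement}

Fix a finite set $A\subset\R$ with $|A|\ge2$ and integers $1\le T<N$. The server holds $W\sim\mathrm{Unif}(A^n)$. Each of $N$ users holds the same vector $\bx\in\R^n$. All parties follow the protocol, but any $T$ users may pool their queries. A protocol has three steps.
\begin{enumerate}[label=\arabic*)]
\item Using $W$ and private randomness, the server generates queries $Q_1,\ldots,Q_N$ and a \textit{key} $K\in\R^N$, all discrete random variables. It sends $Q_i$ privately to user $i$.
\item User $i$ computes a vector $V_i\in\R^n$ as a deterministic function of $Q_i$ and returns $V_i\bx^\intercal$.
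\item The server outputs $\sum_iK_i\,V_i\bx^\intercal$.
\end{enumerate}
The output must equal $W\bx^\intercal$ for all $\bx$. That is, with probability one,
\begin{equation}\label{eq:correct}
W=\sum_{i=1}^NK_iV_i .
\end{equation}
Linear decoding loses no generality. Indeed, if $W$ is outside the span of the $V_i$, then some $\bx$ with a nonzero signal produces the same answers as the zero vector. The queries do not depend on the data and can be reused for further data vectors.

We measure a protocol by the three quantities of~\cite{DRBR}, adapted to several users, and by one more.
\begin{itemize}
\item \textbf{Publication cost}: $d=\sum_iH(Q_i)$. Up to $N$ bits, this is the least expected total length of the queries.
\item \textbf{Server-privacy}: the \textit{leakage} $\max_{|S|=T}I(W;Q_S)$, where $Q_S=(Q_i)_{i\in S}$. Privacy is \textit{perfect} if the leakage is zero.
\item \textbf{User-privacy}: the number of projections revealed. This is always $\ell=N$, regardless of $n$.
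\item \textbf{Key size}: $H(K)$. Key size zero means that the decoder is public.
\end{itemize}
Let $d^*(\eps,\kappa)$ be the infimum of $d$ over protocols with leakage at most $\eps$ and key size at most $\kappa$. We allow $\kappa=\infty$.

\subsection{Our contributions}

The relevant parameter of the alphabet turns out to be the following.

\begin{definition}
The \emph{rank} $r=r(A)$ is the dimension of the $\mathbb{Q}$-span of $\{a-a' : a,a'\in A\}$.
\end{definition}

For two users who do not collude, we determine the cost of perfect privacy with no restriction on the decoder:
\[
d^*(0,\infty)=(1+o(1))\,r\,n\log n .
\]
For $T<N\le2T$ we find the tradeoff between leakage and publication cost. For fixed $0\le\alpha<1$,
\[
d^*(n^\alpha,\kappa)=(1-\alpha+o(1))\,\frac{rN}{2(N-T)}\,n\log n .
\]
This holds for every $\kappa$ if $N=T+1$, and for $\kappa\le n^{o(1)}$ otherwise. In the same range of $N$ and $T$, perfect privacy is impossible at finite cost with a public decoder, but a key of $O(\log n)$ bits achieves it at cost $O(n\log n)$. Finally, for $N>2T$ we achieve perfect privacy with a public decoder at cost $\Theta(n)$. Theorem~\ref{thm:main} gives the formal statement.

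\subsection{Notations}\label{sec:notation}

Vectors are rows, spans are real, logarithms are binary, and $[n]=\{1,\ldots,n\}$. We put $g=N-T$. Implied constants depend only on $A$, $N$, and $T$. For a signed measure $\rho$ on $\Z^N$, we write $\rho|_S$ for its marginal on the coordinates in $S$ and $\|\rho\|=\sum_\by|\rho(\by)|$. Relative entropy is denoted by $\KL$.

The differences of elements of $A$ generate a free abelian group of rank $r$. Fix a basis $\beta_1,\ldots,\beta_r$ of this group and an element $\beta_0\in A$. Each entry of $\bw\in A^n$ has a unique expansion $w_j=\beta_0+\sum_{k=1}^rz_{j,k}\beta_k$ with integers $z_{j,k}$. Let $D=rn+1$ and define
\[
\bz(\bw)=\bigl(1,(z_{j,k})_{j,k}\bigr)\in\Z^D,\qquad
\Pi\bigl(y_0,(y_{j,k})_{j,k}\bigr)=\Bigl(y_0\beta_0+\sum_{k=1}^ry_{j,k}\beta_k\Bigr)_{j\in[n]} .
\]
The map $\Pi:\R^D\to\R^n$ is linear and $\Pi(\bz(\bw))=\bw$. There is a positive integer $B$, depending only on $A$, with $\|\bz(\bw)\|_\infty\le B$.

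We also use the fact that a subspace of dimension $m$ contains at most $|A|^m$ points of $A^n$~\cite[Lemma~8]{DRBR}. It holds because such a subspace projects injectively onto some $m$ coordinates.

\subsection{Justification for the key size parameter}

The condition $\kappa\le n^{o(1)}$ is met whenever the decoding coefficients are stored with $n^{o(1)}$ bits each. It can also be met whenever the entries of the projection vectors are stored with that precision.

\begin{lemma}\label{lem:key}
If all entries of $V_1,\ldots,V_N$ lie in a fixed set of size at most $2^b$, then the key can be chosen with $H(K)\le N(Nb+\log|A|)$, without changing the queries.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:correct} is a consistent linear system in the $N$ unknowns $K_i$. It is therefore equivalent to a list of $N$ of its equations, possibly with repetitions. There are at most $(2^{Nb}|A|)^N$ such lists, and we fix one solution for each consistent list.
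\end{proof}

\section{The PI problem with perfect privacy}\label{sec:perfect}

Consider two users. If the server sends them integer vectors that differ by exactly $\bz(\bw)$, then the two query distributions are translates of each other by $\bz(\bw)$. They cannot both be independent of $\bw$. With a private key, it suffices that the vectors differ by \textit{some} nonzero multiple of $\bz(\bw)$. We therefore look for one distribution whose mass can be paired off along the lines in each admissible direction.

\subsection{Preliminaries}

\begin{lemma}\label{lem:split}
Let $M$ be a positive integer and $M'=4M^2D^2$. There is a distribution $\mu$ on $\cB=\{-M',\ldots,M'\}^D$ with
\[
H(\mu)\le D\log(M\sqrt D)+O(D)
\]
and the following property. For every $\bz\in\Z^D$ with $\|\bz\|_\infty\le M$, there is a random pair $(Y,Y')$ such that $Y\sim\mu$, $Y'\sim\mu$, and $\bz\in\Span\{Y,Y'\}$ with probability one.
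\end{lemma}

\begin{proof}
Put $\sigma=M\sqrt D$ and $\gamma(\by)=\exp(-\|\by\|_2^2/2\sigma^2)$ for $\by\in\Z^D$. Let $\mu$ be proportional to $\gamma$ on $\cB$. We use the estimate
\begin{equation}\label{eq:gauss}
\sum_{y\in\Z}e^{-y^2/4\sigma^2}\le1+2\sqrt\pi\,\sigma\le5\sigma .
\end{equation}
The coordinates of $\mu$ are independent, each with a normalizing constant in $[\sigma/2,5\sigma]$. Since $ue^{-u}\le e^{-u/2}$ for $u\ge0$, \eqref{eq:gauss} bounds the entropy of each coordinate by $\log(5\sigma)+10\log e$. It also gives
\begin{equation}\label{eq:tail}
\gamma(\Z^D\setminus\cB)\le e^{-M'^2/4\sigma^2}(5\sigma)^D\le(5\sigma e^{-4\sigma})^D<\tfrac1{10}.
\end{equation}

Call a finite weighted set \textit{balanced} if no point carries more than half of the total weight. A balanced set can be coupled with itself so that the two points always differ: represent the weights by consecutive half-open arcs of a circle, and match each point of the circle with its antipode.

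For $\bz=\mathbf0$ any coupling works, so let $\bz\ne\mathbf0$. Partition $\Z^D$ into the classes $\cL=\by+\Z\bz$. As $\|\bz\|_2\le\sigma$, every $\by$ satisfies
\[
\gamma(\by+\bz)+\gamma(\by-\bz)=2\gamma(\by)\,e^{-\|\bz\|_2^2/2\sigma^2}\cosh(\by\bz^\intercal/\sigma^2)\ge\gamma(\by).
\]
Hence $2\gamma(\by)\le\gamma(\cL)$ for all $\by\in\cL$. For each class $\cL\ne\Z\bz$ that meets $\cB$, let $\by_\cL$ be a heaviest point of $\cL\cap\cB$, and set
\[
e_\cL=\max\{0,\;2\gamma(\by_\cL)-\gamma(\cL\cap\cB)\}.
\]
Then $e_\cL\le\gamma(\by_\cL)$ and $e_\cL\le\gamma(\cL\setminus\cB)$. Give weight $e_\cL$ to each of the ordered pairs $(\by_\cL,\bz)$ and $(\bz,\by_\cL)$. In each marginal this uses weight $e_\cL$ at $\by_\cL$. By~\eqref{eq:tail}, it uses a total weight below $1/10$ at $\bz$, which is available since $\gamma(\bz)\ge e^{-1/2}$.

The weights left on $\cL\cap\cB$ are balanced, by the choice of $e_\cL$. So are those left on $\Z\bz\cap\cB$, because each is at most $1$ while $\mathbf0$, $\bz$, and $-\bz$ retain at least $1+2e^{-1/2}-\frac1{10}>2$ in total. Couple the remaining weights within each class by the antipodal rule, and normalize. Both marginals equal $\mu$. Every pair of positive weight either contains $\bz$ or consists of two points that differ by a nonzero multiple of $\bz$.
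\end{proof}

\subsection{Our protocol}

Let $M_0=B$ and $M_i=4M_{i-1}^2D^2$. Let $\mu_i$ be the distribution of Lemma~\ref{lem:split} for $M=M_{i-1}$.
\begin{enumerate}[label=\roman*)]
\item The server:
\begin{enumerate}[label=\alph*)]
\item Sets $\bz_0=\bz(\bw)$.
\item For $i=1,\ldots,T$, draws $(\by_i,\bz_i)$ from the coupling of $\mu_i$ associated with $\bz_{i-1}$.
\item Sets $\by_{T+1}=\bz_T$ and $\by_i=\mathbf0$ for $i>T+1$, and sends $\by_i$ to user $i$.
\end{enumerate}
\item User $i$ returns $\Pi(\by_i)\bx^\intercal$.
\item The server finds $K$ with $\bw=\sum_iK_i\Pi(\by_i)$ and outputs $\sum_iK_i\Pi(\by_i)\bx^\intercal$.
\end{enumerate}
Such a $K$ exists. We have $\bz_{i-1}\in\Span\{\by_i,\bz_i\}$ for each $i$, so $\bz_0\in\Span\{\by_1,\ldots,\by_{T+1}\}$, and $\Pi$ is linear.

\subsection{Merit of the protocol}

\begin{theorem}\label{thm:perfect}
For all $N>T$, the above protocol has perfect privacy and publication cost $O(n\log n)$, and its key size can be taken to be $O(\log n)$. For $T=1$ its publication cost is at most $rn\log n+O(n)$.
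\end{theorem}
\begin{proof}
A set of $T$ users misses some $i\in[T+1]$. Given $\bw$ and all earlier draws, each of $\by_j$ and $\bz_j$ has law $\mu_j$. If $i=T+1$, the coalition sees a function of $(\by_1,\ldots,\by_T)$, whose law is $\mu_1\otimes\cdots\otimes\mu_T$ for every $\bw$. If $i\le T$, then $(\by_1,\ldots,\by_{i-1},\bz_i)$ has law $\mu_1\otimes\cdots\otimes\mu_i$ for every $\bw$, and the later queries are generated from $\bz_i$ with fresh randomness. In both cases the leakage is zero.

All query entries are bounded by $M_T=n^{O(1)}$, which gives the publication cost. The entries of the vectors $\Pi(\by_i)$ take at most $(2M_T+1)^{r+1}$ values, so Lemma~\ref{lem:key} gives the key size. For $T=1$,
\[
d=2H(\mu_1)\le2D\log(B\sqrt D)+O(D)=rn\log n+O(n).\qedhere
\]
\end{proof}

\section{The PI problem with an honest majority}\label{sec:majority}

When $N>2T$, we spend a constant number of bits per weight. To do so we write a sign as a sum of $N$ integers, any $T$ of which are independent of it. Linearity of expectation rules this out for integrable shares, so heavy tails are necessary. For $T=1$, random vectors with equal marginals and different constant sums are known in probability theory. They originate with Chen and Shepp~\cite{CS}, and the following explicit pair is due to Puccetti, Rigo, Wang, and Wang~\cite[Example~2.6]{PRWW}.

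\begin{example}
Let $\Pr(J=j)=2^{-j-1}$ for $j\ge0$. The triple $(2^J,2^J,-2^{J+1})$ has sum $0$. A fair choice between $(2^{J+1},1,-2^{J+1})$ and $(1,2^{J+1},-2^{J+1})$ has sum $1$ and the same one-dimensional marginals. Each marginal has entropy $2$. Sharing every weight in this way gives perfect privacy with $d=6n$ for $A=\{0,1\}$, $N=3$, and $T=1$.
\end{example}

\subsection{Preliminaries}

We extend this phenomenon to all $N>2T$ by repeatedly correcting one marginal at a time.

\begin{lemma}\label{lem:majority}
If $N>2T$, there are distributions $\mu_+$ and $\mu_-$ of finite entropy on $\Z^N$, supported on vectors with sum $+1$ and $-1$ respectively, such that $\mu_+|_S=\mu_-|_S$ whenever $|S|=T$.
\end{lemma}

\begin{proof}
Let $m=\binom NT$, $P=8\cdot6^m$, and $L_k=(2NP)^k$. List the $T$-subsets of $[N]$ cyclically as $S_1,S_2,\ldots$. We construct increasing sequences of nonnegative measures $\mu_\pm^k$, supported on vectors $\by$ with sum $\pm1$ and $\|\by\|_1\le L_k$. Start with unit masses at $(\pm1,0,\ldots,0)$. Write
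\[
\rho^k=\mu_+^k-\mu_-^k,\qquad \Delta_k=\max_{|U|=T}\|\rho^k|_U\| .
\]

At step $k\ge1$, let $S=S_k$. For $c\in\Z$, define a distribution $\nu_c$ on the $g$ coordinates outside $S$ as follows. The first $g-1$ are independent and uniform on $[PL_{k-1}]$, and the last one makes their sum equal to $c$. Let $\delta_\bu$ be the unit mass at $\bu\in\Z^S$. For every $\bu$, put $h=\rho^{k-1}|_S(\bu)$ and proceed as follows.
\begin{itemize}
\item If $h>0$, add $h\,\delta_\bu\otimes\nu_{c(\bu)}$ to $\mu_-^{k-1}$, where $c(\bu)=-1-\sum_iu_i$.
\item If $h<0$, add $|h|\,\delta_\bu\otimes\nu_{c(\bu)}$ to $\mu_+^{k-1}$, where $c(\bu)=1-\sum_iu_i$.
\end{itemize}
The new vectors have the required sums, and their $\ell_1$ norms are at most $2gPL_{k-1}+1\le L_k$. The total mass added is at most $\Delta_{k-1}$, and
\begin{equation}\label{eq:update}
\rho^k=\rho^{k-1}-\sum_\bu\rho^{k-1}|_S(\bu)\;\delta_\bu\otimes\nu_{c(\bu)} .
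\end{equation}
In particular, $\rho^k|_S=0$.

We next bound the effect on another $T$-set $U$. Since $g>T$, some coordinate lies outside both $S$ and $U$. We claim that
\begin{equation}\label{eq:mask}
\bigl\|(\nu_{c(\bu)}-\nu_0)|_{U\setminus S}\bigr\|\le\frac{2|c(\bu)|}{PL_{k-1}}\le\frac4P .
\end{equation}
If $U$ misses the last coordinate outside $S$, the left side is zero. Otherwise $U$ misses one of the uniform coordinates. Changing the prescribed sum by $c$ then has the same effect on the marginal as shifting that coordinate by $-c$, which proves~\eqref{eq:mask}.

If every $\nu_{c(\bu)}$ is replaced by $\nu_0$, the sum in~\eqref{eq:update} has $U$-marginal $\rho^{k-1}|_{S\cap U}\otimes\nu_0|_{U\setminus S}$. The norm of this measure is at most $\|\rho^{k-1}|_U\|$. Together with~\eqref{eq:mask}, this gives
\begin{equation}\label{eq:growth}
\|\rho^k|_U\|\le2\|\rho^{k-1}|_U\|+\frac4P\,\Delta_{k-1}.
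\end{equation}
Thus $\Delta_k\le3\Delta_{k-1}$. During any $m$ consecutive steps, each $T$-marginal is set to zero once. Applying~\eqref{eq:growth} from that moment on yields
\[
\Delta_{k+m}\le2^m\cdot\frac4P\cdot3^m\Delta_k=\frac{\Delta_k}2 .
\]

Hence $\Delta_k$ decays geometrically, and the measures $\mu_\pm^k$ converge in norm. The limits have equal $T$-marginals, and therefore equal total masses, which are at least $1$. Normalize them to obtain $\mu_\pm$. Under either distribution,
\[
\mathbb E\log(1+\|Y\|_1)\le1+\sum_{k\ge1}\Delta_{k-1}\log(1+L_k)<\infty .
\]
Since $\sum_{y\in\Z}(1+|y|)^{-2}<4$, Gibbs' inequality gives $H(Y_i)\le2+2\,\mathbb E\log(1+|Y_i|)<\infty$ for each coordinate.
\end{proof}

\subsection{Our protocol}

The \textit{coefficient complexity} $C(A)$ of~\cite{RRT} is the least $\theta$ for which there are reals $\lambda_0,\ldots,\lambda_\theta$ such that every element of $A$ has the form $\lambda_0\pm\lambda_1\pm\cdots\pm\lambda_\theta$. Fix such reals with $\theta=C(A)$, and let $\mathbf 1$ be the all-ones vector.
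\begin{enumerate}[label=\roman*)]
\item The server:
\begin{enumerate}[label=\alph*)]
\item Writes $\bw=\lambda_0\mathbf1+\sum_{k=1}^\theta\lambda_k\mathbf s^{(k)}$ with $\mathbf s^{(k)}\in\{\pm1\}^n$.
\item Shares each of the $\theta n$ signs independently, using $\mu_+$ or $\mu_-$. This gives integer vectors with $\sum_{i=1}^N\by_i^{(k)}=\mathbf s^{(k)}$.
\item Sends $\by_i^{(1)},\ldots,\by_i^{(\theta)}$ to user $i$.
\end{enumerate}
\item User $i$ returns $\bigl(\frac{\lambda_0}N\mathbf1+\sum_k\lambda_k\by_i^{(k)}\bigr)\bx^\intercal$.
\item The server adds the answers and obtains $\bw\bx^\intercal$.
\end{enumerate}

\subsection{Merit of the protocol}

\begin{theorem}\label{thm:majority}
For $N>2T$, the above protocol has perfect privacy, key size zero, and publication cost at most $c_{N,T}\,C(A)\,n$, where $c_{N,T}$ depends only on $N$ and $T$.
\end{theorem}
\begin{proof}
For every $\bw$, a set $S$ of at most $T$ users sees $\theta n$ independent samples from $\mu_+|_S=\mu_-|_S$. Hence the leakage is zero and $d=\theta n\sum_iH(\mu_+|_{\{i\}})$.
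\end{proof}

\section{The PI problem with bounded leakage}\label{sec:public}

We now allow leakage $\eps>0$ and use a public decoder. Ordinary additive sharing over the integers uses masks of size about $\sqrt{n/\eps}$, so each participating user receives about $\frac12\log(n/\eps)$ bits per shared integer. We divide this amount by $g$, by letting any $g$ users jointly supply the digits of the mask. The saving is analogous to that of ramp schemes~\cite{BM}, and the use of coprime integers recalls~\cite{AB}.

\subsection{Technical lemmas}

Let $s$ be a positive multiple of $N!$, and set $a_i=(is+1)^{g-1}$ for $i\in[N]$. Define
\[
f(x)=\frac{\cosh1-\cos x}{\pi\sinh1\,(1+x^2)},\qquad f_\tau(x)=\frac1\tau f\Bigl(\frac x\tau\Bigr).
\]
The function $f$ lies between two positive multiples of $(1+x^2)^{-1}$, and $|(\ln f)'|\le3$. It is a probability density whose Fourier transform vanishes outside $(-1,1)$. This last property gives an exact form of the lattice smoothing argument of~\cite{MR}, proved in the Appendix.

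\begin{lemma}\label{lem:smooth}
There is a constant $c_0\ge1$, independent of $s$, such that the following holds with $\tau=c_0s$. The restriction of $f_\tau$ to $\Z$ is a probability mass function. Let $Y_1,\ldots,Y_N$ be independent integers with this mass function, and let $X_1,\ldots,X_N$ be independent reals with density $f_\tau$. Let $p_J$ be the continuous density of $\sum_{i\in J}a_iX_i$. If $J\subseteq[N]$ and $|J|\ge g$, then
\[
\Pr\Bigl(\sum_{i\in J}a_iY_i=b\Bigr)=p_J(b)\qquad\text{for all }b\in\Z .
\]
\end{lemma}

In particular, the event $\sum_{i=1}^Na_iY_i=b$ has positive probability. Let $\pi_b$ be the law of $(Y_1,\ldots,Y_N)$ conditioned on it.

\begin{lemma}\label{lem:ramp}
For integers $|b|\le B$ and sets $S$ of size $T$, we have $\KL(\pi_b|_S\,\|\,\pi_0|_S)=O(s^{-2g})$. Under any mixture of these distributions $\pi_b$, each coordinate has entropy at most $\log s+O(1)$.
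\end{lemma}
\begin{proof}
For $|S|\le T$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:marginal}
\pi_b|_S(\by)=\frac{p_{[N]\setminus S}\bigl(b-\sum_{i\in S}a_iy_i\bigr)}{p_{[N]}(b)}\prod_{i\in S}f_\tau(y_i).
\end{equation}
For any $i\in J$, the density $p_J$ is a mixture of translates of $f_{\tau a_i}$, and $s^g\le\tau a_i=O(s^g)$. Consequently $p_J=O(s^{-g})$, and $\ln p_J$ is Lipschitz with constant $3s^{-g}$. By~\eqref{eq:marginal}, the ratio of $\pi_b|_S$ to $\pi_0|_S$ lies in $[e^{-\eta},e^\eta]$, where $\eta=6Bs^{-g}$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\KL(\pi_b|_S\,\|\,\pi_0|_S)\le(e^\eta-1)^2\log e=O(s^{-2g}).
\]

With probability bounded away from zero, $|X_i|\le\tau$ for all $i\ge2$. Therefore
\[
p_{[N]}(b)=\mathbb E\,f_{\tau a_1}\Bigl(b-\sum_{i\ge2}a_iX_i\Bigr)=\Omega(s^{-g}).
\]
Taking $S=\{i\}$ in~\eqref{eq:marginal} now shows that $\pi_b|_{\{i\}}(y)=O(f_\tau(y))$ uniformly in $y$. The same bound holds for the law of a coordinate $Y$ under any mixture. By Gibbs' inequality,
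\[
H(Y)\le\mathbb E\log\frac1{f_\tau(Y)}\le\log\tau+O(1)+O\Bigl(\frac1\tau\sum_{y\in\Z}\frac{\log(1+y^2/\tau^2)}{1+y^2/\tau^2}\Bigr)=\log s+O(1).\qedhere
\]
\end{proof}

\subsection{Our protocol}

\begin{enumerate}[label=\roman*)]
\item The server builds $\by_1,\ldots,\by_N\in\Z^D$ with $\sum_ia_i\by_i=\bz(\bw)$, and sends $\by_i$ to user $i$. For the first entry of $\bz(\bw)$, which is always $1$, it uses a fixed public point in the support of $\pi_1$. For each other entry $b$, it draws independently from $\pi_b$.
\item User $i$ returns $\Pi(\by_i)\bx^\intercal$.
\item The server outputs $\sum_ia_i\Pi(\by_i)\bx^\intercal=\bw\bx^\intercal$.
\end{enumerate}

\subsection{Merit of the protocol}

\begin{theorem}\label{thm:public}
For all $N>T$ and $0<\eps\le n$, one can choose $s$ so that the above protocol has leakage at most $\eps$, key size zero, and
\[
d\le\frac{rN}{2(N-T)}\,n\log\frac n\eps+O(n).
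\]
\end{theorem}
\begin{proof}
For any fixed distribution $\nu$, the leakage $I(W;Q_S)$ is at most the maximum over $\bw$ of the relative entropy from the law of $Q_S$ given $W=\bw$ to $\nu$. Ignore the public first entry and take $\nu=(\pi_0|_S)^{\otimes rn}$. Lemma~\ref{lem:ramp} gives $I(W;Q_S)=O(ns^{-2g})$. This is at most $\eps$ for some multiple $s$ of $N!$ with $s=O((n/\eps)^{1/(2g)})$. By subadditivity of entropy and the same lemma, $d\le Nrn(\log s+O(1))$.
\end{proof}

\section{Bounds and optimality of protocols}\label{sec:bounds}

By~\eqref{eq:correct}, the queries together confine $W$ to a subspace of dimension at most $N$. As in~\cite{DRBR}, every protocol therefore satisfies
\begin{equation}\label{eq:linear}
d\ge I(W;Q_{[N]})\ge(n-N)\log|A| .
\end{equation}
For $N\le2T$ we obtain more by gluing many executions of the protocol into a chain. Privacy keeps the weight vectors along the chain nearly independent. Correctness lets the queries at its two ends constrain a long linear combination of these vectors. Over $\R$, such a constraint carries many bits per coordinate.

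\subsection{Technical lemmas}

The first lemma is a Littlewood--Offord estimate of a standard type~\cite{Erdos,Halasz}. A proof is included in the Appendix.

\begin{lemma}\label{lem:LO}
There is a constant $c_A$ with the following property. If $\xi_1,\ldots,\xi_k$ are independent and uniform on $A$, and $t_1,\ldots,t_k$ are nonzero reals, then $\Pr(\sum_mt_m\xi_m=y)\le c_Ak^{-r/2}$ for all $y\in\R$.
\end{lemma}

The second lemma builds the chain. Its use is in the spirit of the entropy inequalities for random walks in~\cite{KV}. Suppose $N\le2T$, so that $2g\le N$. Let $G$ and $G'$ be disjoint sets of $g$ users, and let $R$ consist of the remaining users. Both $R\cup G$ and $R\cup G'$ have size $T$.

\begin{lemma}\label{lem:chain}
Let $Z$ be either $Q_R$ or $(Q_R,K)$. Suppose that $I(W;Z,Q_G)\le\delta$ and $I(W;Z,Q_{G'})\le\delta$. For every even $k\ge2$, there are jointly distributed copies $(W^{(m)},Q^{(m)},K^{(m)})$, $m\in[k]$, of $(W,Q_{[N]},K)$ such that:
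\begin{enumerate}[label=(\roman*)]
\item All copies have the same value of $Z$.
\item Copies $m$ and $m+1$ have the same $Q_{G'}$ if $m$ is odd, and the same $Q_G$ if $m$ is even.
\item With $E=(Z,Q_G^{(1)},Q_G^{(k)})$,
\begin{equation}\label{eq:chain}
H(Q_G)\ge kn\log|A|-H(W^{(1)},\ldots,W^{(k)}\mid E)-k\delta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the first copy from the protocol. Given $m$ copies, draw the next from the conditional law of the protocol given the variables that it must share with copy $m$. By induction, every copy has the correct law.

The entropy of $W^{(1)}$ given $(Z,Q_G^{(1)})$ is at least $n\log|A|-\delta$. The entropy of $W^{(m+1)}$ given all of the first $m$ copies equals $H(W|Z,Q_G)$ or $H(W|Z,Q_{G'})$, so it obeys the same bound. The chain rule gives
\[
H(W^{(1)},\ldots,W^{(k)}\mid Z,Q_G^{(1)})\ge k(n\log|A|-\delta).
\]
Conditioning further on $Q_G^{(k)}$ lowers the left side by at most $H(Q_G)$.
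\end{proof}

\subsection{General tradeoff without an honest majority}

\begin{theorem}\label{thm:lower}
Let $T<N\le2T$. Every protocol with leakage at most $\eps$ and key size at most $\kappa$ satisfies
\[
d\ge\frac{rN}{2(N-T)}\,n\log\frac n{\eps+\kappa}-O(n).
\]
If $\eps=\kappa=0$, then no protocol has finite publication cost.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $Z=(Q_R,K)$ and $\delta=\eps+\kappa$. All copies have the same key. Take the alternating sum of~\eqref{eq:correct} over the copies. The terms of $R$ and of $G'$ cancel, and those of $G$ telescope, leaving
\[
\sum_{m=1}^k(-1)^{m+1}W^{(m)}=\sum_{i\in G}K_i\bigl(V_i^{(1)}-V_i^{(k)}\bigr).
\]
The right side is determined by $E$. Apply Lemma~\ref{lem:LO} in each of the $n$ coordinates. It shows that at most $(|A|^kc_Ak^{-r/2})^n$ tuples $(W^{(1)},\ldots,W^{(k)})$ are compatible with a given value of $E$. By~\eqref{eq:chain},
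\[
H(Q_G)\ge\frac{rn}2\log k-n\log c_A-k\delta .
\]
If $\delta=0$, let $k\to\infty$. If $\delta>n$, the theorem is trivial. Otherwise take $k=2\lceil n/\delta\rceil$, so that $k\delta\le4n$. We obtain
\[
\sum_{i\in G}H(Q_i)\ge H(Q_G)\ge\frac{rn}2\log\frac n\delta-O(n).
\]
This holds for every set $G$ of size $g$, and the average of the left side over these sets is $gd/N$.
\end{proof}

\begin{remark}
The proof does not use the fact that each user returns only one projection. Theorem~\ref{thm:lower} holds for any number of projections, with $K$ the list of all decoding coefficients.
\end{remark}

\subsection{A bound for arbitrary keys}

Theorem~\ref{thm:lower} says nothing about keys of $n$ or more bits, and a single real coefficient can carry that much. For $N=T+1$ we remove the dependence on the key. The linear combination along the chain will now have unknown coefficients, which may depend on the weights. We handle them by a row-exposure argument familiar from the study of singular random matrices~\cite{KKS}.

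\begin{lemma}\label{lem:count}
Let $F\subseteq\R^n$ be a subspace of dimension at most $N$, and let $k+N\le n$. Put
\[
\Lambda=(n-k-N)\Bigl(\frac r2\log k-\log c_A\Bigr)-n .
\]
At most $|A|^{kn}2^{-\Lambda}$ tuples $(\bw^{(1)},\ldots,\bw^{(k)})\in(A^n)^k$ admit nonzero reals $t_1,\ldots,t_k$ with $\sum_mt_m\bw^{(m)}\in F$.
\end{lemma}
\begin{proof}
Choose the tuple uniformly. Form the $n\times(k+N)$ matrix whose columns are the $\bw^{(m)}$, followed by $N$ fixed vectors spanning $F$. Its rows are independent. Call a vector in $\R^{k+N}$ \textit{full} if its first $k$ entries are all nonzero. The tuple has the stated property exactly when the right kernel contains a full vector.

Some set $J$ of $k+N$ rows spans the row space. Fix $J$ and condition on these rows. If their kernel has no full vector, then neither does the kernel of the whole matrix. Otherwise, choose a full vector in their kernel, as a function of these rows alone. For $J$ to span the row space, each of the other $n-k-N$ rows must be orthogonal to this vector. By Lemma~\ref{lem:LO}, this has probability at most $(c_Ak^{-r/2})^{n-k-N}$. A union bound over the at most $2^n$ sets $J$ completes the proof.
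\end{proof}

\begin{theorem}\label{thm:anykey}
Let $N=T+1$. In every protocol with leakage at most $\eps$, whatever its key size, each user $i$ satisfies
\[
H(Q_i)\ge\frac{rn}2\log\frac n{(1+\eps)\log n}-O(n).
\]
\end{theorem}
\begin{proof}
Put $h=n/((1+\eps)\log n)$. We may assume that $n$ is large and $h\ge2$. Let $k=2\lfloor h/2\rfloor$, so that $h/2\le k\le h$ and $k+N\le n$. Choose $i'\ne i$, and apply Lemma~\ref{lem:chain} with $G=\{i\}$, $G'=\{i'\}$, $Z=Q_R$, and $\delta=\eps$.

We first show that the key rarely has a zero entry. Let $p=\Pr(K_i=0)$. When $K_i=0$, the vector $W$ lies in a subspace of dimension at most $T$ determined by the other $T$ queries. Conditioning on the indicator of this event gives
\[
n\log|A|-\eps\le H(W\mid Q_{[N]\setminus\{i\}})\le1+pT\log|A|+(1-p)n\log|A| .
\]
Hence $p\le(1+\eps)/(n-T)$, and the same holds for $i'$. Call the chain \textit{good} if $K_i^{(m)}$ and $K_{i'}^{(m)}$ are nonzero for all $m$. The probability $p'$ that it is not good satisfies
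\[
p'\le\frac{2k(1+\eps)}{n-T}=O\Bigl(\frac1{\log n}\Bigr).
\]

Let $\bu_0=V_i^{(1)}$. For $m\in[k]$, let $\bu_m=V_{i'}^{(m)}$ if $m$ is odd and $\bu_m=V_i^{(m)}$ if $m$ is even. The vectors $V_j$ with $j\in R$ are common to all copies. In a good chain, \eqref{eq:correct} and Lemma~\ref{lem:chain}(ii) give nonzero reals $b_m,b_m'$ with
\[
W^{(m)}\equiv b_m\bu_{m-1}+b_m'\bu_m\pmod{\Span\{V_j:j\in R\}} .
\]
Set $t_1=1$ and $t_{m+1}=-t_mb_m'/b_{m+1}$. These numbers are nonzero, and they cancel $\bu_1,\ldots,\bu_{k-1}$. Thus
\[
\sum_{m=1}^kt_mW^{(m)}\in F,\qquad F=\Span\bigl(\{V_j:j\in R\}\cup\{\bu_0,\bu_k\}\bigr).
\]
The subspace $F$ has dimension at most $N$ and is determined by $E$. Conditioning on whether the chain is good, and using Lemma~\ref{lem:count} when it is, we get
\[
H(W^{(1)},\ldots,W^{(k)}\mid E)\le1+kn\log|A|-(1-p')\Lambda .
\]
By~\eqref{eq:chain}, $H(Q_i)\ge(1-p')\Lambda-k\eps-1$. Since $k\log k\le n$, we have $\Lambda=\frac{rn}2\log h+O(n)$. Finally, $p'|\Lambda|=O(n)$ and $k\eps\le n$.
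\end{proof}

\subsection{Optimality of the protocols}

\begin{theorem}\label{thm:main}
Fix $A$, $N$, and $T$, and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $N=2$ and $T=1$, then
\[
rn\log n-O(n\log\log n)\le d^*(0,\infty)\le rn\log n+O(n).
\]
\item If $T<N\le2T$, then uniformly for $0<\eps\le n$ and $0\le\kappa\le\eps$,
\[
d^*(\eps,\kappa)=\frac{rN}{2(N-T)}\,n\log\frac n\eps+O(n).
\]
\item Let $T<N\le2T$, and suppose that $N=T+1$ or $\kappa\le n^{o(1)}$. For fixed $0\le\alpha<1$,
\[
d^*(n^\alpha,\kappa)=(1-\alpha+o(1))\,\frac{rN}{2(N-T)}\,n\log n .
\]
If also $\kappa\ge c\log n$ for a sufficiently large constant $c$, then $d^*(0,\kappa)=\Theta(n\log n)$.
\item If $N>2T$, then $d^*(\eps,\kappa)=\Theta(n)$ for all $\eps,\kappa\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) combines Theorems~\ref{thm:perfect} and~\ref{thm:anykey}, and part (ii) combines Theorems~\ref{thm:public} and~\ref{thm:lower}. In part (iii), the upper bounds are Theorems~\ref{thm:public} and~\ref{thm:perfect}. The lower bounds follow from Theorem~\ref{thm:anykey}, summed over the users, if $N=T+1$, and from Theorem~\ref{thm:lower} otherwise. Part (iv) combines Theorem~\ref{thm:majority} with~\eqref{eq:linear}.
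\end{proof}

Deng et al.\ asked whether the single-user tradeoff can be refined using coefficient complexity. With replicated data the additive structure of $A$ does affect the leading term, but it enters through the rank. We always have $r(A)\le C(A)$, since differences of elements of $A$ are integer combinations of $\lambda_1,\ldots,\lambda_\theta$. The two parameters can order alphabets differently.

\begin{example}
The set $\{-2,0,1,2\}$ has coefficient complexity $3$ and is \emph{hard} in the terminology of~\cite{DRBR}. Its rank is $1$, so perfect privacy with two users costs $(1+o(1))n\log n$ bits. The set $\{\pm1\pm\sqrt2\}$ has coefficient complexity $2$ and is \emph{perfect} in that terminology. Its rank is $2$, so it costs twice as much. Every uniform quantizer has rank $1$, and hence the same leading term as $\{\pm1\}$.
\end{example}

\section{Conclusion and future work}\label{sec:conc}

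Replicating the data lets a server retrieve an exact real signal from one projection per user while revealing nothing about its weights. With an honest majority this takes a constant number of bits per weight. Without one, and under the conditions of Theorem~\ref{thm:main}, it takes a logarithmic number.

Our results leave three questions open. First, for $T+2\le N\le2T$ our lower bound depends on the key size, and we do not know whether very long keys help. Second, for $T\ge2$ and $N\le 2T$ we have the leading constant for one bit of leakage, but only the order of magnitude for zero leakage. Third, the queries of Section~\ref{sec:majority} have linear expected length but unbounded worst-case length, and our bound on $c_{N,T}$ grows quickly. It would be useful to have a version with bounded queries and a constant polynomial in $N$.

\appendices
\section{Omitted proofs}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
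We begin with two properties of the coefficients. Fix $G\subseteq[N]$ of size $g$, and let $\ba_G=(a_i)_{i\in G}$.

First, the entries of $\ba_G$ have greatest common divisor $1$. This is clear for $g=1$, where $a_i=1$. For $g\ge2$, a prime dividing both $is+1$ and $js+1$, with $i\ne j$, divides $(i-j)s$. It then divides $s$, because $N!$ divides $s$, and this is impossible.

Second, there are $g-1$ linearly independent integer vectors orthogonal to $\ba_G$, each with $\ell_1$ norm $O(s)$. To see this, write $\ba_G^\intercal=\Phi\,(1,s,\ldots,s^{g-1})^\intercal$, where $\Phi$ has entries $\binom{g-1}{k}i^k$ for $i\in G$ and $0\le k<g$. The integer matrix $\Phi$ does not depend on $s$. It is a Vandermonde matrix with rescaled columns, so it is invertible. With unit vectors $\mathbf e_0,\ldots,\mathbf e_{g-1}$, the vectors
\[
\bu_k=(s\,\mathbf e_{k-1}-\mathbf e_k)\operatorname{adj}(\Phi),\qquad 1\le k\le g-1,
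\]
have the required properties. Choose $c_0\ge1$ so that $\|\bu_k\|_1\le c_0s=\tau$ for all $G$, $k$, and $s$.

The Fourier transform of $(1+x^2)^{-1}$ is $\pi e^{-|\omega|}$. Hence
\[
\hat f(\omega)=\int f(x)e^{\mathrm i\omega x}\,dx=\frac{e^{-|\omega|}\cosh1-\frac12\bigl(e^{-|\omega-1|}+e^{-|\omega+1|}\bigr)}{\sinh1}.
\]
This equals $1$ at $\omega=0$ and vanishes for $|\omega|\ge1$. Poisson summation gives
\[
\sum_{y\in\Z}f_\tau(y)e^{\mathrm i\omega y}=\sum_{m\in\Z}\hat f\bigl(\tau(\omega-2\pi m)\bigr).
\]
Setting $\omega=0$ shows that $f_\tau$ is a probability mass function on $\Z$. By Fourier inversion,
\begin{equation}\label{eq:inversion}
\Pr\Bigl(\sum_{i\in J}a_iY_i=b\Bigr)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm ib\omega}\sum_{\mathbf m\in\Z^J}\prod_{i\in J}\hat f\bigl(\tau(a_i\omega-2\pi m_i)\bigr)\,d\omega .
\end{equation}

Suppose that the term of $\mathbf m$ is nonzero at some $\omega\in[-\pi,\pi]$. Then $|a_i\omega-2\pi m_i|<1/\tau$ for all $i\in J$. For any $G\subseteq J$ of size $g$,
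\[
2\pi|\bu_k\mathbf m_G^\intercal|=|\bu_k(2\pi\mathbf m_G-\omega\ba_G)^\intercal|\le1 ,
\]
so all the integers $\bu_k\mathbf m_G^\intercal$ vanish. It follows that $\mathbf m_G=t\ba_G$ for some real $t$, and the first property above shows that $t$ is an integer. Now $|\omega-2\pi t|<1$ forces $t=0$. Every element of $J$ lies in some such $G$, so $\mathbf m=\mathbf0$.

The integrand in~\eqref{eq:inversion} is therefore $e^{-\mathrm ib\omega}\prod_{i\in J}\hat f(\tau a_i\omega)$. This function vanishes for $|\omega|\ge1$, so the integral may be taken over $\R$. The result is the inversion formula for $p_J(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LO}]
Write a uniform element of $A$ as $\xi=\beta_0+\sum_{j=1}^r\zeta_j\beta_j$, and let $\phi$ be the characteristic function of $\zeta\in\Z^r$. The support of $\zeta$ contains $\mathbf0$ and generates $\Z^r$. Thus its covariance matrix is nonsingular, and $|\phi(\omega)|<1$ for nonzero $\omega\in[-\pi,\pi]^r$. By Taylor expansion near zero and compactness elsewhere, $|\phi(\omega)|\le e^{-c\|\omega\|_2^2}$ on this cube, for some $c>0$ depending only on $A$.

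Let $\Gamma\subset\R$ be the group generated by the numbers $t_m\beta_j$ with $m\in[k]$ and $j\in[r]$. Let $\chi$ be a Haar-random character of the discrete group $\Gamma$, and put $\psi_m(\chi)=\mathbb E_\xi\,\chi(t_m(\xi-\beta_0))$. Fourier inversion on $\Gamma$ and H\"older's inequality give
\[
\Pr\Bigl(\sum_mt_m\xi_m=y\Bigr)\le\mathbb E_\chi\prod_{m=1}^k|\psi_m(\chi)|\le\prod_{m=1}^k\bigl(\mathbb E_\chi|\psi_m(\chi)|^k\bigr)^{1/k}.
\]
Since $t_m\ne0$, the numbers $t_m\beta_1,\ldots,t_m\beta_r$ are linearly independent over $\Z$. Hence $(\chi(t_m\beta_j))_{j\in[r]}$ is uniform on the $r$-dimensional torus. For every $m$,
\[
\mathbb E_\chi|\psi_m(\chi)|^k=\frac1{(2\pi)^r}\int_{[-\pi,\pi]^r}|\phi(\omega)|^k\,d\omega\le\frac1{(2\pi)^r}\Bigl(\frac\pi{ck}\Bigr)^{r/2}.\qedhere
\]
\end{proof}

\end{document}
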